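# Global computation of the numerical radius for matrices with small separators, and a barrier in the planar case

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to compute the numerical radius of an $n\times n$ matrix to relative accuracy $\varepsilon$, with a global guarantee, in $\tilde O(n\tau^{\omega-1})$ expected bit operations. The matrix must come with a hierarchy of separators of size $\tau$ or, more generally, of off-diagonal blocks of rank $\tau$. Here $\omega$ is any number exceeding the exponent of matrix multiplication. The dependence on $1/\varepsilon$ is polylogarithmic for every shape of the field of values, including disks. The cost is $\tilde O(n^{1.69})$ for planar sparsity patterns and $\tilde O(n^{1.92})$ for cubic grids. We then show that an $\tilde O(n^c)$ algorithm for planar matrices, with $c\ge1$, would detect 4-cliques in $s$-vertex graphs in $\tilde O(s^{2c})$ time. Hence, if 4-clique detection requires essentially cubic time, the optimal planar exponent lies between $3/2$ and $(\omega+1)/2$. It then equals $3/2$ if the exponent of matrix multiplication is two.

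**Notation:** $\|\cdot\|$ is the spectral norm, and $M[a,b]$ is the submatrix with rows $a$ and columns $b$. An isometry is a matrix with orthonormal columns. For a subspace $\mathcal S$ with orthogonal projector $P_{\mathcal S}$, we write $\operatorname{dist}(X,\mathcal S):=\|(I-P_{\mathcal S})X\|$. We fix $\omega\le3$ strictly above the exponent of matrix multiplication; $\omega=2.372$ is admissible [ADV+25]. The symbol $\tilde O$ hides polynomials in $\log n$, in the logarithms of the reciprocal tolerances, and in the bit length of the input entries.

## 1 Introduction

For $A\in\mathbb C^{n\times n}$, solutions of $x_{k+1}=Ax_k$ satisfy $\|x_k\|\le2r(A)^k\|x_0\|$, where

$$r(A):=\max\{|x^*Ax|:\|x\|=1\}$$

is the *numerical radius*. Computing it amounts to a global optimization problem in one variable:

$$r(A)=\max_{\theta}\lambda_{\max}(H(\theta)),\qquad H(\theta):=\tfrac12\left(e^{i\theta}A+e^{-i\theta}A^*\right).\tag{1}$$

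There are two main approaches with a global guarantee. Level-set methods [HW97, MO05] solve eigenvalue problems of order $2n$, at cubic cost. Cutting-plane methods [Joh78, Uhl09] only evaluate $\lambda_{\max}(H(\theta))$, so they can exploit sparsity. Semidefinite programming is a third option, which is compared with these in [MO23]. Subspace methods [KMMM18] scale well, but may converge to a local maximizer.

Mitchell [Mit20] improved both main approaches and related the speed of cutting planes to the curvature of the field of values. When this set is a disk centered at the origin, at least $\pi/\operatorname{arcsec}(1+\varepsilon)\approx\pi/\sqrt{2\varepsilon}$ cuts are needed. His hybrid algorithm therefore switches to the level-set method on nearly circular problems, and so it requires that cubic work be affordable. This leaves open how to handle a problem that is both large and nearly circular.

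We answer this question for matrices with a given hierarchy of separators of size $\tau$, or of off-diagonal blocks of rank $\tau$. For these, Theorem 6.1 computes $r(A)$ in $\tilde O(n\tau^{\omega-1})$ expected bit operations, and deterministically in $\tilde O(n\tau^2)$. Up to the hidden factors, this is the cost of one Cholesky factorization of bandwidth $\tau$. We assume nothing about curvature, spectral gaps, or the number of local maximizers.

| Sparsity pattern | $\tau$ | Deterministic | Randomized |
|---|---|---|---|
| half-bandwidth $w\ge1$ | $w$ | $\tilde O(nw^2)$ | $\tilde O(nw^{1.38})$ |
| planar | $O(n^{1/2})$ | $\tilde O(n^2)$ | $\tilde O(n^{1.69})$ |
| cubic grid, fixed stencil | $O(n^{2/3})$ | $\tilde O(n^{7/3})$ | $\tilde O(n^{1.92})$ |

For the last two classes, we know of no published method that is globally guaranteed, polylogarithmic in $1/\varepsilon$, and subquadratic in $n$.

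A planar matrix can be factored in $O(n^{\omega/2})$ operations by nested dissection [LRT79], so one might hope for the same cost here. Theorem 7.2 shows that any exponent below $3/2$ would give a subcubic algorithm for detecting 4-cliques.

Our algorithm builds Galerkin models of ever larger subdomains, as in multilevel substructuring [BL04]. Each model is valid only on a subinterval of angles. Shortening the intervals as the subdomains grow is reminiscent of butterfly algorithms [MB96]. The main new ingredient is Theorem 3.2: for a subdomain with $q$ unknowns, $\tilde O(1+q/\tau)$ intervals suffice for models of order $\tilde O(\tau)$. The division by $\tau$ matters, as with $q$ intervals the cost would be $\tilde O(n\tau^\omega)$, which exceeds $n^2$ for both planar patterns and cubic grids.

We process the small models by cyclic reduction, which was used as a definiteness test in [GHT09]. The closest structured work that we know is [BMR17], where cyclic reduction is applied directly to hierarchical matrices. Its rank bounds depend on the location of the eigenvalues and on the conditioning of eigenvectors, whereas ours do not.

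We set up the problem in §2, bound the number of intervals in §3, and treat the small models in §4. The algorithm appears in §5 and is applied to the numerical radius and the $\mathcal H_\infty$ norm in §6. The reduction from 4-cliques is in §7, and §8 concludes.

## 2 Hierarchical matrices and the definiteness test

**Definition 2.1.** Let $1\le\tau\le n$. A *cluster tree* is a binary tree of depth $d=O(\log n)$ whose nodes are index sets and whose root is $\{1,\dots,n\}$. A node with more than $\tau$ indices is the disjoint union of two nonempty children, and all other nodes are leaves. A matrix $M$ is *$\tau$-hierarchical* if it is given by its blocks $M[v,v]$ at the leaves, together with a factorization $M[a,b]=UV^*$ for each ordered pair of siblings, where $U$ and $V$ have $\tau$ columns.

The tree has at most $1+2dn/\tau$ nodes. We assume that the real and imaginary parts of all input entries have at most $\ell_0$ binary digits on either side of the point.

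*Remark 1.* Suppose that, for all siblings $a,b$, we are given at most $\tau$ vertices that meet every edge between $a$ and $b$ in the graph of $M$. Then $M[a,b]$ is supported on $\tau$ rows and columns in total, so $M$ is $\tau$-hierarchical. This covers:

- (A1) band matrices and cubic grids, by repeated bisection;
- (A2) planar graphs, with $\tau=O(\sqrt n)$, where the tree is found in $O(n\log n)$ time [LT79];
- (A3) graphs of treewidth less than $\tau$, once their separators are supplied.

We use the following facts about dense matrices of order $q$. Each task costs $q^\omega\operatorname{poly}(\ell,\log q)$ bit operations.

- (B1) Products and inverses can be computed with error $2^{-\ell}$ when the matrices and the requested inverses have norm at most $2^\ell$. For inverses, the Newton–Schulz iteration suffices.
- (B2) For Hermitian $M$ with $\|M\|\le1$, a randomized algorithm finds, with probability at least $1/2$, a matrix $U$ and a real diagonal $D$ such that $\|M-UDU^*\|\le2^{-\ell}$ and $\|U^*U-I\|\le2^{-\ell}$. See [Sha24, Theorem 4.2], which builds on [BGKS23].

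The output of (B2) can be checked using (B1) and recomputed if necessary. Thus randomness will affect only our running time. For $\omega=3$, the classical Jacobi method [GV13, §8.5], with the off-diagonal entries kept in a heap, provides (B2) deterministically.

Consider now a quadratic with Hermitian coefficients,

$$F(t)=F^{(0)}+tF^{(1)}+t^2F^{(2)}.$$

**Definition 2.2.** For $\delta\in(0,1)$, a *$\delta$-test* for $F$ either correctly asserts that $F(t)\succ0$ for all $t\in[-1,1]$, or returns a *witness*: a point $t\in[-1,1]$ and a vector $x\ne0$ with $x^*F(t)x\le\delta\|x\|^2$.

We assume that the three coefficients are hierarchical on a common tree. For use in §6, we allow their factors to have $O(\tau\log n)$ columns.

Write $F_v(t):=F(t)[v,v]$. For the children $a,b$ of $v$, let $F^{(k)}[a,b]=U_{a,k}U_{b,k}^*$. We define *interface matrices* recursively, starting with no columns at the root:

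$$W_a:=\big[\,W_v[a,:],\ U_{a,0},\ U_{a,1},\ U_{a,2}\,\big],$$

and likewise for $b$. All of them have at most $p$ columns, for some $p$ with $\tau\le p=\tilde O(\tau)$.

We call $F$ *normalized* if $\sum_k\|F^{(k)}\|\le1$. In that case $\|F\|\le1$ and $\|F'\|\le2$ on $[-1,1]$, and every compression of $F$ by an isometry is also normalized. After scaling $F$, its factors, and $\delta$ by powers of two, we may assume the following.

- (C1) $F$ is normalized, and $\|W_v\|\le1$ for every node $v$.
- (C2) If $v$ has children $a,b$, and $Z:=W_a\oplus W_b$, then

$$F_v(t)=\big(F_a(t)\oplus F_b(t)\big)+ZC(t)Z^*,\qquad W_v=ZE.\tag{2}$$

- (C3) In (2), $\|C(t)\|\le1$ on $[-1,1]$ and $\|E\|\le2$.

Indeed, the only nonzero blocks of $C(t)$ are two copies of $\operatorname{diag}(I,tI,t^2I)$, which couple the new columns of $W_a$ and $W_b$. The matrix $E$ adds their inherited columns.

## 3 A bound on the number of subintervals

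A subdomain affects the rest of the matrix only through its *response* $F_v(t)^{-1}W_v$. We show that, on most intervals, all values of the response lie near one small subspace.

The first lemma uses the standard displacement-rank argument [BT17]. It combines this with the identity for $\Pi[J,J]-\Pi[J,J]^2$, as was done for prolate matrices in [KRD21]. We identify a set of grid points with the corresponding block indices.

**Lemma 3.1.** *Let $t_1<\dots<t_M$ be equally spaced, with $M=2^m$ and $m\ge1$, and let $T=\operatorname{diag}(t_1I_p,\dots,t_MI_p)$. Let $\Pi$ be an orthogonal projector with $\operatorname{rank}(T\Pi-\Pi T)\le2p$. For every set $J$ of consecutive grid points and every integer $k\ge1$, the matrix $\Pi[:,J]$ is within $3m2^{-k}$ of a matrix of rank at most*

$$2\operatorname{tr}\Pi[J,J]+4mpk.$$

*Proof.* The claim is immediate if $J$ is the whole grid. Otherwise, measure distances in grid steps. Group the points of $J$ by the integer $j\in\{0,\dots,m-1\}$ for which their distance to $J^c$ lies in $[2^j,2^{j+1})$, and by the side on which this distance is attained, breaking ties to the left. This gives at most $2m$ groups.

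Each group $R$ consists of at most $2^j$ consecutive points. Its center $c$ is within $2^{j-1}$ of all of them and at least $2^j$ away from $J^c$. For $Y=\Pi[R,J^c]$, the rank assumption gives

$$Y=(T[R,R]-cI)\,Y\,(T[J^c,J^c]-cI)^{-1}+Y_1,\qquad\operatorname{rank}Y_1\le2p.$$

Applying this identity $k$ times shows that $Y$ is within $2^{-k}$ of a matrix of rank at most $2pk$. Summing over the groups, $\Pi[J,J^c]$ has at most $4mpk$ singular values above $\xi:=2m2^{-k}$.

Since $\Pi$ is an orthogonal projector,

$$\Pi[J,J]-\Pi[J,J]^2=\Pi[J,J^c]\,\Pi[J,J^c]^*.$$

So at most $4mpk$ eigenvalues $\lambda$ of $\Pi[J,J]$ satisfy $\lambda(1-\lambda)>\xi^2$. At most $2\operatorname{tr}\Pi[J,J]$ satisfy $\lambda\ge\frac12$. All others are at most $2\xi^2$. These eigenvalues are the squared singular values of $\Pi[:,J]$, and $\sqrt2\,\xi\le3m2^{-k}$. $\square$

A closed interval is *dyadic* if it arises from $[-1,1]$ by repeated bisection.

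**Theorem 3.2.** *Let $0<\eta\le\sigma\le\frac12$. Let $F$ be a normalized Hermitian quadratic of order $q$ with $F(t)\succeq\sigma I$ on $[-1,1]$. Let $W$ have at most $p$ columns and $\|W\|\le1$. Put*

$$X(t):=F(t)^{-1}W,\qquad m:=\lceil\log_2(4/\eta^3)\rceil,\qquad K:=24pm^2.$$

*Call a dyadic interval $J$ exceptional if no subspace $\mathcal S$ of dimension at most $K$ satisfies $\operatorname{dist}(X(t),\mathcal S)\le\eta$ for all $t\in J$. There are at most $8mq/K$ exceptional intervals, and all of them are longer than $2^{1-m}$.*

*Proof.* Pad $W$ to $p$ columns. Let $t_1,\dots,t_M$ be the midpoints of the $M=2^m$ dyadic intervals of length $2^{1-m}$, and define $T$ as in Lemma 3.1. Set

$$\mathbf X:=[X(t_1),\dots,X(t_M)],\qquad\mathbf E:=[I_p,\dots,I_p].$$

Let $\mathcal V$ be the span of the rows of $\mathbf X$ and $\mathbf XT$, so that $\dim\mathcal V\le2q$. The equations $F(t_j)X(t_j)=W$ read

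$$F^{(0)}\mathbf X+F^{(1)}\mathbf XT+F^{(2)}\mathbf XT^2=W\mathbf E.$$

As $F^{(0)}=F(0)$ is invertible, the rows of $\mathbf X$ lie in $\mathcal VT+\operatorname{row}(\mathbf E)$. The rows of $\mathbf XT$ lie in $\mathcal VT$. Consequently,

$$\dim(\mathcal V+\mathcal VT)\le\dim(\mathcal VT)+p\le\dim\mathcal V+p.$$

Let $\Pi$ be the orthogonal projector with row space $\mathcal V$. The last inequality says that $\Pi T(I-\Pi)$ has rank at most $p$. Hence

$$T\Pi-\Pi T=(I-\Pi)T\Pi-\Pi T(I-\Pi)$$

has rank at most $2p$.

For a dyadic interval $J$ of length at least $2^{1-m}$, put $\nu(J):=\operatorname{tr}\Pi[J,J]$. We have $\mathbf X[:,J]=\mathbf X\,\Pi[:,J]$ and $\|\mathbf X\|\le\sqrt M/\sigma$. By Lemma 3.1 with $k=3m$, some subspace of dimension at most $2\nu(J)+K/2$ is within

$$3mM^{-3}\sqrt M/\sigma\le\eta/2$$

of $X(t_j)$ for every $t_j\in J$. The function $X$ has Lipschitz constant $2/\sigma^2$, and each $t\in J$ is within $1/M$ of such a grid point. Since $2/(M\sigma^2)\le\eta/2$, this subspace is within $\eta$ of $X$ throughout $J$.

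Thus an exceptional interval has $\nu(J)>K/4$. Intervals of length $2^{1-m}$ have $\nu(J)\le p$, so neither they nor their subintervals are exceptional. At each of the $m$ larger lengths, the values $\nu(J)$ sum to $\dim\mathcal V\le2q$. At most $8q/K$ of them can exceed $K/4$. $\square$

## 4 Testing and compressing small models

We now process a whole interval with a polylogarithmic number of dense operations. Throughout this section, $\sigma$ is a power of two with $\sigma\le c_0\delta^2$, where $c_0>0$ is a sufficiently small absolute constant. For a dyadic interval $J=[c-\rho,c+\rho]$, define

$$N:=\sigma^{-2},\qquad t_j:=c+\rho\cos(2\pi j/N),\quad j=0,\dots,N-1.$$

These nodes are never enumerated. The averaging identity (3) below is a known property of cyclic reduction; see [BMR17, Proposition 2.1].

**Lemma 4.1.** *Let $G$ be a Hermitian quadratic of order $q$ whose coefficient norms sum to at most $2$. In $q^\omega\operatorname{poly}(\ell,\log(q/\sigma))$ expected bit operations, one can either*

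- *reject, in which case $\lambda_{\min}(G(t_j))<\sigma$ for some $j$; or*
- *accept, in which case all $G(t_j)\succ0$, and obtain $\frac1N\sum_jG(t_j)^{-1}$ with error at most $2^{-\ell}$.*

*Proof.* Write $f(z):=G(c+\frac\rho2(z+z^{-1}))=\sum_{|k|\le2}f_kz^k$, and set

$$g(w):=\begin{bmatrix}f_{-2}w^{-1}+f_0+f_2w&f_{-1}+f_1w\\ f_{-1}w^{-1}+f_1&f_{-2}w^{-1}+f_0+f_2w\end{bmatrix}.$$

For $|z|=1$,

$$g(z^2)=U^*\big(f(z)\oplus f(-z)\big)U,\qquad U=\frac1{\sqrt2}\begin{bmatrix}I&zI\\I&-zI\end{bmatrix}.$$

It therefore suffices to treat $g(w)=G_0+wG_1+w^{-1}G_1^*$ at the $(N/2)$th roots of unity. The required average is the leading block of the average of $g^{-1}$.

If $G_0\succ0$, define $g^+$ by the coefficients

$$G_0^+=G_0-G_1G_0^{-1}G_1^*-G_1^*G_0^{-1}G_1,\qquad G_1^+=-G_1G_0^{-1}G_1.$$

Congruence by $G_0^{-1/2}$ turns $g(\pm w)$ into $I\pm Y$, with $Y$ Hermitian, and turns $g^+(w^2)$ into $I-Y^2$. Hence $g^+(w^2)\succ0$ if and only if both $g(\pm w)\succ0$. In that case

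$$g^+(w^2)^{-1}=\tfrac12\left(g(w)^{-1}+g(-w)^{-1}\right).\tag{3}$$

After $\log_2(N/2)$ steps, only the node $w=1$ remains.

Call each $G_0$ that is to be inverted, and also the final $g(1)$, a *pivot*. We estimate the least eigenvalue of each pivot to within $\sigma/4$ and reject if the estimate is below $3\sigma/4$. Accepted pivots are at least $\frac\sigma2I$, so acceptance has the stated consequences. If $g\succeq\sigma I$ at all nodes, then $G_0=\frac12(g(w)+g(-w))\succeq\sigma I$, and (3) gives $g^+\succeq\sigma I$ at all of its nodes. By induction, no rejection can then occur.

It remains to bound the precision. We have $G_0^+\preceq G_0$, and if $G_0^+\succ0$, then

$$\|G_1^+\|\le\|G_1G_0^{-1/2}\|\,\|G_0^{-1/2}G_1\|\le\|G_0\|.$$

So every executed step starts from coefficients of norm at most $2$ and a pivot whose inverse has norm at most $2/\sigma$. It amplifies errors by at most $\sigma^{-O(1)}$. Thus the input and all intermediate results are needed only to $\ell+O(\log^2(q/\sigma))$ bits. $\square$

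**Lemma 4.2.** *For a normalized Hermitian quadratic $G$ of order $q$, in $\tilde O(q^\omega)$ expected bit operations one can either establish that $G(t)\succeq\frac\delta4I$ on $J$, or find $t\in J$ and $y\ne0$ with $y^*G(t)y\le\frac34\delta\|y\|^2$.*

*Proof.* Apply Lemma 4.1 to $G-sI$, with $s=\delta/2$. Every point of $J$ is within $\pi/N$ of a node. Hence acceptance gives $G\succeq(s-\sigma)I\succeq\frac\delta4I$ on $J$, while rejection gives $\min_J\lambda_{\min}(G)<s+\sigma$.

After a rejection, increase $s$ by $2\sigma$ and test both halves of the interval. At least one half is rejected, and we continue with it. After $\log_2(2/\sigma)$ rounds, the midpoint $t$ of the remaining interval satisfies

$$\lambda_{\min}(G(t))\le\delta/2+O(\sigma\log(1/\sigma))\le2\delta/3.$$

An approximate eigenvector from (B2) supplies $y$. $\square$

**Lemma 4.3.** *Let $G$ be a normalized Hermitian quadratic of order $q$ with $G\succeq\sigma I$ on $J$. Let $W$ have at most $K$ columns and $\|W\|\le1$. Put $Y(t):=G(t)^{-1}W$, and let $\exp(-\sigma^{-1/2})\le\zeta<1$. There is a procedure of expected cost $\tilde O((q+K)^\omega)$ that either fails or determines an isometry $P$, with at most $K$ columns, such that*

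$$\operatorname{dist}(Y(t),\operatorname{ran}P)\le\sigma^{-2}\zeta\qquad\text{for all }t\in J.$$

*It does not fail if some subspace of dimension at most $K$ is within $\zeta$ of $Y(t)$ for all $t\in J$.*

*Proof.* If $q\le K$, take $P=I$. Otherwise, apply Lemma 4.1 to $G$ and to $G+WW^*$. Both are accepted, and we obtain

$$\begin{aligned}S&:=\sum_j\left[G(t_j)^{-1}-(G(t_j)+WW^*)^{-1}\right]\\&=\sum_jY(t_j)\left(I+W^*G(t_j)^{-1}W\right)^{-1}Y(t_j)^*.\end{aligned}$$

With $\Gamma:=\sum_jY(t_j)Y(t_j)^*$, it follows that $\frac\sigma2\Gamma\preceq S\preceq\Gamma$.

Use (B2), and let $U$ be the unitary polar factor of the computed eigenvector matrix. We choose the accuracy so that $\|S-UDU^*\|\le N\zeta^2$, and we order the entries of $D$ decreasingly. The procedure fails if $D_{K+1,K+1}>2N\zeta^2$. Otherwise, $P$ consists of the first $K$ columns of $U$. If the subspace in the statement exists, the $(K+1)$st largest eigenvalue of $S$ is at most $N\zeta^2$, so the procedure succeeds.

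On success, $R:=I-PP^*$ satisfies $\|RSR\|\le3N\zeta^2$, and hence $\|R\Gamma R\|\le6\sigma^{-3}\zeta^2$.

To pass from the nodes to the whole interval, put $y(\phi):=Y(c+\rho\cos\phi)$. A Neumann series shows that $y$ is analytic with $\|y\|\le2/\sigma$ for $|\operatorname{Im}\phi|\le\sigma/16$. Its $k$th Fourier coefficient therefore has norm at most $(2/\sigma)e^{-\sigma|k|/16}$. Its trigonometric interpolant is

$$\sum_jL_j(\phi)Y(t_j),\qquad L_j(\phi):=\frac1N\sum_{k=-N/2}^{N/2-1}e^{ik(\phi-2\pi j/N)}.$$

The interpolation error is at most twice the sum of the coefficient norms with $|k|\ge N/2$, which is $O(\sigma^{-2}e^{-1/(32\sigma)})\le\zeta$. Since $\sum_j|L_j(\phi)|^2=1$ for real $\phi$,

$$\|Ry(\phi)\|\le\|R\Gamma R\|^{1/2}+\zeta\le\sigma^{-2}\zeta.\qquad\square$$

## 5 A substructuring algorithm

We return to the setting of §2. Let $\sigma$ be the largest power of two not exceeding $c_0\delta^24^{-d}$. A node at depth $d-h$ is said to have *height* $h$. Define

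$$\eta_h:=\sigma^{6(d+1-h)}\quad(-1\le h\le d),\qquad\zeta_h:=\sigma^{-3}\eta_{h-1}\quad(0\le h\le d).$$

Since $d\le\log_2(1/\sigma)$, every $\zeta_h$ is admissible in Lemma 4.3. Take $m$ and $K$ from Theorem 3.2 with $\eta=\eta_{-1}$. Then $\tau\le K=\tilde O(\tau)$.

A *model* of a node $v$ is a pair

$$(\hat F,\hat W)=(Q^*F_vQ,\ Q^*W_v),$$

where $Q$ is an isometry. With $X_v(t):=F_v(t)^{-1}W_v$, we call the model *$\eta$-accurate on $J$* if $\operatorname{dist}(X_v(t),\operatorname{ran}Q)\le\eta$ for all $t\in J$.

By (2), models of two children can be assembled into a model of their parent, with $Q=Q_a\oplus Q_b$:

$$\hat F=(\hat F_a\oplus\hat F_b)+\hat ZC\hat Z^*,\qquad\hat W=\hat ZE,\qquad\hat Z:=\hat W_a\oplus\hat W_b.\tag{4}$$

These formulas involve only small matrices, and $Q$ is never formed.

---

**Algorithm 1** A Global Definiteness Test

**Input:** a hierarchical Hermitian quadratic $F$ satisfying (C1), and $\delta\in(0,1)$.

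**Output:** a witness, or the assertion that $F\succ0$ on $[-1,1]$.

For each node $v$, in order of increasing height $h$:

1. If $v$ is a leaf, use the model $(F_v,W_v)$ on $[-1,1]$. Otherwise, take the common refinement of the partitions of its children, and assemble (4) on each interval.
2. Apply Lemma 4.2 to each model on its interval. If it finds $(t,y)$, return $t$ and $Qy$, padded with zeros.
3. If $v$ is the root, assert positive definiteness and stop.
4. Apply Lemma 4.3, with $\zeta=\zeta_h$, on each interval. On success, replace the model by $(P^*\hat FP,P^*\hat W)$. On failure, bisect the interval and try again on both halves with the same model.

NOTE: Each compressed model stores its matrix $P$ and pointers to the models from which it was assembled. The vector $Qy$ is obtained by applying these matrices down the tree.

---

We first show that testing the small model suffices.

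**Lemma 5.1.** *Let $v$ have children $a,b$, and let $4\sigma\le\mu\le\delta/4$ and $\eta\le\sigma$. Suppose that, on an interval $J$,*

- *$F_a\succeq\mu I$ and $F_b\succeq\mu I$;*
- *the models of $a$ and $b$ are $\eta$-accurate;*
- *the assembled model satisfies $\hat F\succeq\frac\delta4I$.*

*Then, on $J$,*

$$F_v\succeq\tfrac\mu4I,\qquad\|X_v-Q\hat F^{-1}\hat W\|\le3\eta/\sigma^2.$$

*Proof.* Fix $t\in J$, and put $B:=F_a\oplus F_b$ and $R:=I-QQ^*$. Accuracy of the two models means that $\|RB^{-1}Z\|\le\eta$.

Write any vector as $x=y+w$, with $y\in\operatorname{ran}Q$ and $Q^*Bw=0$. Then $Z^*w=(B^{-1}Z)^*RBw$, so $\|Z^*w\|\le\eta\|w\|$. By (2),

$$\begin{aligned}x^*F_vx&=y^*F_vy+w^*Bw+2\operatorname{Re}(y^*ZCZ^*w)+w^*ZCZ^*w\\&\ge(\mu-2\eta)\left(\|y\|^2+\|w\|^2\right)\ge\tfrac\mu4\|x\|^2.\end{aligned}$$

In particular, $\|X_v\|\le1/\sigma$. Again by (2), $X_v=B^{-1}Z(E-CZ^*X_v)$, and so

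$$\|RX_v\|\le\eta(2+1/\sigma)\le2\eta/\sigma.$$

Finally, $\hat W=Q^*F_vX_v$ gives

$$\hat F^{-1}\hat W-Q^*X_v=\hat F^{-1}Q^*F_vRX_v.$$

The error in the statement is therefore at most $(1+1/\sigma)\|RX_v\|\le3\eta/\sigma^2$. $\square$

**Lemma 5.2.** *Suppose that a node $v$ of height $h$ passes step 2. Then $F_v\succeq4^{-h-1}\delta I$ on $[-1,1]$. If $v$ is not the root, step 4 bisects at most $8m|v|/K$ intervals and produces $\eta_h$-accurate models of order at most $K$.*

*Proof.* At a leaf, the model is exact and has order at most $\tau\le K$, so all claims hold. At any other node, apply induction and Lemma 5.1, with $\mu=4^{-h}\delta$ and $\eta=\eta_{h-1}$. This proves the first claim. It also shows that, on each interval, $\hat X:=\hat F^{-1}\hat W$ satisfies

$$\|X_v-Q\hat X\|\le3\eta_{h-1}/\sigma^2.\tag{5}$$

After a successful compression,

$$\operatorname{dist}(X_v,\operatorname{ran}QP)\le3\sigma^{-2}\eta_{h-1}+\sigma^{-2}\zeta_h=(3\sigma^4+\sigma)\eta_h\le\eta_h.$$

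Since $F_v\succeq\sigma I$ on all of $[-1,1]$, Theorem 3.2 applies to $X_v$. Suppose that $J$ is not exceptional, and let $\mathcal S$ be a corresponding subspace. By (5), on $J$ we have

$$\operatorname{dist}(\hat X,Q^*\mathcal S)\le3\eta_{h-1}/\sigma^2+\eta_{-1}\le\zeta_h.$$

So compression succeeds on $J$. Only exceptional intervals are bisected, and each of them at most once. $\square$

**Theorem 5.3.** *Let $F$ be a Hermitian quadratic of order $n$ whose coefficients are $\tau$-hierarchical on a common tree, where factors with $O(\tau\log n)$ columns are allowed. A $\delta$-test for $F$ can be performed in $\tilde O(n\tau^{\omega-1})$ expected bit operations, and deterministically in $\tilde O(n\tau^2)$.*

*Proof.* Scale $F$ and run Algorithm 1. An assertion of definiteness is correct by Lemma 5.2. A returned vector is a witness because $(Qy)^*F_v(t)Qy=y^*\hat F(t)y$.

Every interior breakpoint of the partition at $v$ comes from a bisection at $v$ or at one of its descendants. Nodes of equal depth are disjoint, so Lemma 5.2 bounds the number of intervals at $v$ by $1+8m(d+1)|v|/K$. Summing over the tree gives at most

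$$1+2dn/\tau+8m(d+1)^2n/K=\tilde O(n/\tau)$$

intervals. The number of assemblies, tests, and attempted compressions is of the same order. Each involves matrices with at most $2K$ rows and columns, and costs $\tilde O(\tau^\omega)$. Forming a witness takes $O(K^2)$ operations per node.

It remains to account for rounding between the nodes. As in Lemma 4.3, define each exact isometry $P$ through the polar factor of the computed eigenvector matrix. These isometries define exact models, to which the preceding lemmas apply.

If we work with accuracy $2^{-\ell}$, each stored $P$ is within $O(2^{-\ell})$ of the exact one. Assembly and compression involve a bounded number of sums and products of matrices of norm $O(1)$. Each level thus amplifies the errors in the stored models by at most a constant factor. These errors remain below $2^{O(d)-\ell}$, as does the relative error in a witness.

The procedures of §4 need their inputs only to $O(\log^2(n/\sigma))$ bits, and a witness has slack $\delta/4$. Hence $\ell=O(\log^2(n/\sigma))$ suffices. Using Jacobi's method for (B2) gives the deterministic bound. $\square$

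## 6 Computing the numerical radius and the $\mathcal H_\infty$ norm

**Theorem 6.1.** *Let $A\in\mathbb C^{n\times n}$ be $\tau$-hierarchical, and let $\varepsilon\in(0,1)$. A vector $x\ne0$ satisfying*

$$(1-\varepsilon)\,r(A)\le\frac{|x^*Ax|}{\|x\|^2}\le r(A),$$

*together with this quotient, can be computed in $\tilde O(n\tau^{\omega-1})$ expected bit operations. The output is always correct. Deterministically, $\tilde O(n\tau^2)$ bit operations suffice.*

*Proof.* Substitute $e^{i\theta}=(1+it)/(1-it)$ in (1), and define

$$F_\pm(t):=(1+t^2)\big(\gamma I\mp H(\theta)\big)=(1+t^2)\gamma I\mp\tfrac12\left((1+it)^2A+(1-it)^2A^*\right).$$

As $t$ ranges over $[-1,1]$, the angle ranges over $[-\frac\pi2,\frac\pi2]$. Since $H(\theta+\pi)=-H(\theta)$, the two signs cover the circle.

Apply Theorem 5.3 to both quadratics. If both are declared positive definite, then $r(A)<\gamma$. A witness for either one satisfies $|x^*Ax|\ge(\gamma-\delta)\|x\|^2$.

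Now bisect on $\gamma$. Start with the lower endpoint zero, an arbitrary nonzero vector, and an upper bound of size $n^{O(1)}2^{O(\ell_0)}$. Stop when the endpoints differ by at most $\delta$. The vector belonging to the lower endpoint then has quotient at least $r(A)-2\delta$.

If $A=0$, every nonzero vector is correct. Otherwise $r(A)\ge\frac12\|A\|\ge2^{-2\ell_0-1}$, so it suffices to take $\delta=\varepsilon2^{-2\ell_0-2}$. This requires $\tilde O(1)$ tests. Evaluating the quotient costs $\tilde O(n\tau)$. $\square$

The table in §1 now follows from Remark 1. The same test also applies to transfer functions. For a stable $A$, the maximum below is the discrete-time $\mathcal H_\infty$ norm.

**Corollary 6.2.** *Let $G(z)=C(zI-A)^{-1}B+D$ have at most $\tau$ inputs and at most $\tau$ outputs, and let $A$ be $\tau$-hierarchical. Suppose that $\beta\in(0,1)$ is given with $\|(zI-A)^{-1}\|\le1/\beta$ for $|z|=1$. Then $\max_{|z|=1}\|G(z)\|$ can be computed to absolute error $\varepsilon$ within the bounds of Theorem 6.1, where $\tilde O$ also hides powers of $\log(1/\beta)$.*

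*Proof.* Choose $\kappa\ge\max\{1,\|C\|/(\beta\varepsilon)\}$ with $\tilde O(1)$ bits, and consider the Hermitian form

$$\Phi_z(x,u):=\gamma^2\left(\kappa^2\|(zI-A)x-Bu\|^2+\|u\|^2\right)-\|Cx+Du\|^2.$$

In terms of $w=\kappa((zI-A)x-Bu)$ and $u$, it equals

$$\gamma^2\|(w,u)\|^2-\|\tilde G(z)(w,u)\|^2,\qquad\tilde G(z):=[\kappa^{-1}C(zI-A)^{-1},\ G(z)].$$

We have $\|G\|\le\|\tilde G\|\le\|G\|+\varepsilon$. Also $\|(x,u)\|\le c\|(w,u)\|$ for any $c\ge1+(1+\|B\|)/\beta$.

Positive definiteness on the circle thus implies $\max\|\tilde G\|<\gamma$. A witness for $\delta=\varepsilon^2/c^2$ implies $\max\|\tilde G\|\ge\gamma-\varepsilon$. Bisection gives an error of $O(\varepsilon)$, and we rescale $\varepsilon$.

On the unit circle, $\Phi_z$ is affine in $z$ and $\bar z$. Substituting $z=\pm(1+it)/(1-it)$ and multiplying by $1+t^2$ gives two Hermitian quadratics. To represent them hierarchically, attach the indices of $u$ as a new leaf beside the old root.

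The only term that needs further comment is $A^*A$. For siblings $a,b$,

$$(A^*A)[a,b]=\sum_eA[e,a]^*A[e,b],$$

where $e$ ranges over $a$, $b$, and the siblings of their proper ancestors. Each of these $O(d)$ terms has a factor with a given representation of rank at most $\tau$. The new factors, and similarly the leaf blocks, are obtained with $\tilde O(n/\tau)$ products of order $\tau$ in total. So Theorem 5.3 applies. $\square$

## 7 A barrier for planar matrices

For planar matrices, Theorem 6.1 gives the exponent $(\omega+1)/2$, which exceeds that of one factorization by $\frac12$. We now show that the angle in (1) can carry out a combinatorial search.

The standard fast algorithm for finding a 4-clique in an $s$-vertex graph has the cost of multiplying an $s\times s$ matrix by an $s\times s^2$ matrix [EG04]. This is at least cubic, whatever the exponent of matrix multiplication. Reductions from 4-cliques that enumerate vertices over time are known for dynamic graph problems [JX22]. In our reduction, a frequency plays the role of time.

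For a real parameter $t$, consider acyclic linear circuits with one source $y_0$, one output $y_{\rm out}$, and gates of the forms

$$y=\alpha x\quad(\alpha\in\{0,1\}),\qquad y=x\pm x',\qquad\left(1+i\,\frac{t-a}{w}\right)y=x,$$

where $a\in\mathbb R$ and $w>0$. Let $L(t)$ be the lower triangular matrix whose row $0$ extracts $y_0$ and whose other rows give the residuals of the gate equations. Then $L(t)=L_0+tL_1$ with $L_1$ diagonal. The *gain* of the circuit is $g(t):=(L(t)^{-1})_{{\rm out},0}$. Its *interaction graph* joins two variables whenever they occur in the same equation.

**Lemma 7.1.** *Given a graph on $s$ vertices, with $s$ sufficiently large, one can construct in $\tilde O(s^2)$ time a circuit with $O(s^2)$ gates such that:*

- *(D1) its interaction graph is planar and has maximum degree at most three;*
- *(D2) $\|L_0\|$, $\|L_1\|$, and $\sup_{t\in\mathbb R}\|L(t)^{-1}\|$ are at most $\Lambda$, a fixed power of $s$;*
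- *(D3) if the graph has a 4-clique, then $|g(t)|\ge\frac32$ for some $t\in[0,s+1]$; otherwise, $|g(t)|\le\frac12$ for all real $t$.*

*Proof.* Let $M$ be the adjacency matrix. Put $\psi_w(t):=(1+it/w)^{-1}$, so that

$$|\psi_w(t)|\le\min\{1,w/|t|\},\qquad|\psi_w(t)-1|\le|t|/w.$$

For $1\le j,k\le s$, let $t_{jk}:=j+ks^{-20}$. Define a vector $u(t)$ and a diagonal matrix $D(t)$ by

$$u_k(t):=\sum_jM_{jk}\,\psi_{s^{-30}}(t-t_{jk}),\qquad D_{kk}(t):=\sum_jM_{jk}\,\psi_{s^{-10}}(t-j).$$

Our circuit will have gain

$$g(t)=u(t)^TMD(t)MD(t)Mu(t).\tag{6}$$

We first verify (D3). For all real $t$, we have $\|D(t)\|=O(1)$. If $t$ is at least $\frac12s^{-20}$ away from every $t_{jk}$, then $\|u(t)\|=O(s^{-8})$, and so $g(t)=O(s^{-13})$. Otherwise, $t$ is within that distance of a unique $t_{jk}$, and

$$\begin{aligned}u(t)&=\psi_{s^{-30}}(t-t_{jk})M_{jk}e_k+O(s^{-8}),\\D(t)&=\operatorname{diag}(M_{j1},\dots,M_{js})+O(s^{-9}).\end{aligned}$$

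Since $\|M\|\le s$, it follows that

$$g(t)=\psi_{s^{-30}}(t-t_{jk})^2\,M_{jk}\sum_{l,l'}M_{kl}M_{jl}M_{ll'}M_{jl'}M_{l'k}+O(s^{-5}).$$

The factor after $\psi^2$ counts the ordered pairs $(l,l')$ that complete $j,k$ to a 4-clique. It is either zero or at least two, which proves (D3).

To realize (6), copy the source onto $s$ wires. Apply in turn $\operatorname{diag}(u)$, $M$, $D$, $M$, $D$, $M$, and $\operatorname{diag}(u)$, and then add the wires. A diagonal stage uses $O(s)$ gates on each wire and needs no crossings. A stage $M$ is drawn as a grid, with inputs copied along columns and outputs accumulated along rows. It has $O(s^2)$ gates and crossings.

Replace each crossing of signals $x,x'$ by the standard planar crossover [McC81]. This computes $z=x+x'$, followed by $z-x$ and $z-x'$. Using copy gates for branching, we can arrange that every gate meets at most three wires.

Finally, insert a copy gate on both input wires of each addition or subtraction. The interaction graph consists of the wires and one edge between the two copy gates of each such pair. That edge can be drawn beside the gate they feed, since any two wires at a vertex of degree at most three are consecutive. This proves (D1).

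For (D2), the bounds on $L_0$ and $L_1$ are immediate. Before crossings are replaced, each entry of $L(t)^{-1}$ is a sum over directed paths of products of factors of modulus at most one. There are $s^{O(1)}$ paths, since the number of stages is fixed. A crossover transmits its two signals exactly, and its internal variables are bounded combinations of them. A unit residual inside it changes its variables and outputs by $O(1)$. So the polynomial bound persists. $\square$

**Theorem 7.2.** *From a graph on $s$ vertices, one can construct in $\tilde O(s^2)$ time a matrix $A$ of order $O(s^2)$ with the following properties:*

- *its entries have $O(\log s)$ bits;*
- *its graph is planar and has maximum degree at most three;*
- *approximating $r(A)$ to relative error $s^{-C}$, for an absolute constant $C$, decides whether the given graph has a 4-clique.*

*Consequently, an $\tilde O(n^c)$ algorithm for the numerical radius of planar matrices, with $c\ge1$, gives an $\tilde O(s^{2c})$ algorithm for detecting 4-cliques.*

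*Proof.* By adding isolated vertices, we may assume that $s$ is large. Take the circuit of Lemma 7.1, put $\xi:=1/(2(s+1)^2\Lambda^2)$, and define

$$\Phi_t(y):=|y_0|^2+4\Lambda^2\sum_{i\ge1}|(L(t)y)_i|^2-|y_{\rm out}|^2+\xi t^2\|y\|^2.$$

If there is no 4-clique, then (D2) and (D3) give

$$|y_{\rm out}|\le\tfrac12|y_0|+\Lambda\Big(\sum_{i\ge1}|(L(t)y)_i|^2\Big)^{1/2},$$

so $\Phi_t\ge0$ for all real $t$. If there is a 4-clique, take $t$ from (D3) and $y=L(t)^{-1}e_0$. Then $\|y\|\le\Lambda$ and

$$\Phi_t(y)\le1-\tfrac94+\tfrac12<-\tfrac12.$$

The coefficient of $t^2$ in the matrix of $\Phi_t$ is the positive diagonal matrix $\Delta=4\Lambda^2L_1^*L_1+\xi I$. Congruence by $\Delta^{-1/2}$ preserves the sparsity pattern and produces

$$G(t)=t^2I+tG_1+G_0,\qquad\|G_0\|,\|G_1\|\le s^{O(1)}.$$

Without a 4-clique, $G(t)\succeq0$ for all real $t$. With one, $\lambda_{\min}(G(t))\le-\beta$ for some $t$, where $\beta:=\min\{1,(2\Lambda^2\|\Delta\|)^{-1}\}\ge s^{-O(1)}$.

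Choose $\kappa\le1$, a fixed negative power of $s$, such that $\kappa^2\|G_0\|^2\le\beta$. Set

$$A:=I-\tfrac12\kappa^2G_0+\tfrac i2\kappa G_1.$$

The graph of $A$ is contained in the interaction graph. For a unit vector $x$, write $g_k:=x^*G_kx$. Since $\min_tx^*G(t)x=g_0-g_1^2/4$, we have

$$|x^*Ax|^2=1-\kappa^2\min_{t\in\mathbb R}x^*G(t)x+\tfrac14\kappa^4g_0^2.$$

Therefore $r(A)^2\ge1+\kappa^2\beta$ if there is a 4-clique, and $r(A)^2\le1+\frac14\kappa^2\beta$ if there is none. The relative gap is at least $s^{-O(1)}$. As $|r(A)-r(A')|\le\|A-A'\|$, a gap of this order survives rounding the entries to $O(\log s)$ bits. $\square$

## 8 Conclusion

For matrices with a given hierarchy of separators or off-diagonal blocks of size or rank $\tau$, the numerical radius can be computed globally in $\tilde O(n\tau^{\omega-1})$ expected bit operations, whatever the shape of the field of values.

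For planar matrices, let $c_\star$ be the infimum of the exponents $c$ for which an $\tilde O(n^c)$ algorithm exists. If randomized 4-clique detection requires $s^{3-o(1)}$ time, then Theorems 6.1 and 7.2 give

$$\tfrac32\le c_\star\le\tfrac12(\omega+1).$$

The upper bound is unconditional. The two bounds meet if the exponent of matrix multiplication is two.

These results are asymptotic. The logarithmic factors are large, and Algorithm 1 has not been implemented. It also offers no saving for sparse matrices without small separators or low-rank off-diagonal blocks.
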